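# The Price of a Language Bias: Tight Sample Bounds for Learning Simple Conjunctive Concepts in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many random examples a polynomial-time algorithm needs to learn a conjunction of $s$ atoms on $n$ attributes when its hypothesis must be an $r$-CNF expression. For tree-structured and linear attributes we give an algorithm that uses

$$O\left(\frac{s\ln(\mathrm en/s)\,(\ln(1/\varepsilon))^{1/r}+\ln(1/\delta)}{\varepsilon}\right)$$

examples, improving Haussler's bound for the greedy algorithm. Unless NP = RP, this is optimal for every fixed $r$, however many clauses the hypothesis has. The lower bound holds when $s$ and $n/s$ are at least a power of $n$ and $1/\varepsilon$ is at most a power of $n$. For conjunctive hypotheses we also find the leading constant. The upper bound extends, in a slightly weaker form, to $k$-DNF, $k$-CNF and internal disjunctive concepts.

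## Introduction

A concept often depends on only a few of the attributes that are recorded. A machine may carry thousands of sensors and yet run properly exactly when a few dozen readings stay within their limits. We would like to learn such a rule quickly and from few examples, and to receive the answer as a rule of a similar kind. This paper measures how far these three wishes conflict in Valiant's framework [20].

Let the target be a conjunction of $s$ atoms on $n$ attributes, to be learned with error $\varepsilon$ and confidence $1-\delta$. Put $d=s\ln(\mathrm en/s)$. Haussler [10, Corollary 5.7] showed that a greedy algorithm returns a good conjunction after

$$O\big((s(\ln(sn/\varepsilon))^2+\ln(1/\delta))/\varepsilon\big)$$

examples, and that every algorithm needs $\Omega((d+\ln(1/\delta))/\varepsilon)$. On Boolean attributes, the standard refinement of stopping the greedy algorithm early reduces the squared logarithm to $\ln n\ln(1/\varepsilon)$ (cf. [11, Chapter 2]).

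Later methods reach the lower bound by giving up one of the other two wishes. The optimal learners of Hanneke [9] and of Rawal and Zhivotovskiy [19] vote among consistent hypotheses, only three in the latter case. But consistent $s$-atom conjunctions are NP-hard to find [10]. Winnow [13, 14] is efficient and optimal on Boolean attributes, but it returns a linear threshold function. Since $s$ greedy steps give a weak learner, the boosting method of Larsen and Ritzert [12] is efficient and optimal on all the attribute types, but it returns a vote of votes. These results leave open the best efficient sample complexity for conjunctive and $r$-CNF hypotheses.

We show that for $r$-CNF hypotheses the term $d/\varepsilon$ is multiplied by a factor of order exactly $(\ln(1/\varepsilon))^{1/r}$. Thus allowing two atoms per clause already replaces the extra logarithm by its square root, but no fixed clause width removes it. For conjunctions the answer is $(1+o(1))\,d\ln(1/\varepsilon)/\varepsilon$ as $\varepsilon\to0$.

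The lower bounds assume only NP ≠ RP. Pitt and Valiant [17] showed that the hypothesis language can decide whether efficient learning is possible at all, and set cover has been used to rule out hypotheses with few attributes [1, 10]. Here learning is easy with enough examples, and the hypothesis may use every attribute. Blanc, Koch, Strassle and Tan [2] base tradeoffs between time and sample size on NP-hardness for unrestricted hypotheses, using specially constructed target classes.

Section 1 gives definitions. Section 2 develops the algorithm and its sample bound (Theorem 2.6). Section 3 sets up a way of hiding the relevant attributes, which Section 4 combines with a tournament among $2r$ players to obtain the matching lower bound (Theorem 4.1 and Corollary 4.2). Section 5 finds the leading constant for conjunctions, and Section 6 treats the other target classes of [10].

### Notation

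We write ln and log for logarithms to the bases e and 2. Throughout,

$$d=s\ln(\mathrm en/s),\qquad \lambda=\ln(1/\varepsilon),\qquad 0<\varepsilon,\delta\le 1/3 .$$

## 1. Concepts and Learning Algorithms

An instance gives a value to each of $n$ attributes. A *linear* attribute takes values in a subset of the real line, and an *atom* on it requires the value to lie in an interval. A *tree-structured* attribute takes values among the leaves of a finite tree, and an atom on it requires the value to lie below a given node. Each attribute has at least two values. As in [10], comparisons and least common ancestors take unit time.

An expression *accepts* the instances that satisfy it and *rejects* the others. We allow the constants *true* and *false*. An *$r$-CNF* is a conjunction of clauses, each a disjunction of at most $r$ atoms. An *$r$-DNF* is defined dually. For $1\le s\le n$, let $C_s$ be the class of conjunctions of at most $s$ atoms.

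The *error* of a hypothesis $h$ is the probability that it disagrees with the label of a random example. We write $\mathrm{err}^+(h)$ for the probability that the example is positive and $h$ rejects it.

A learning algorithm may be randomized. It is given $n,s,\varepsilon,\delta$, computes a sample size from them, and receives that many independent examples. It *learns* $C_s$ if, for every target in $C_s$ and every distribution, its hypothesis has error at most $\varepsilon$ with probability at least $1-\delta$. By [7] and [10, Theorem 3.6], there is an absolute constant $c_*>0$ such that for $n\ge2$ and $\varepsilon,\delta\le1/100$ every such algorithm needs at least

$$c_*(d+\ln(1/\delta))/\varepsilon \tag{1}$$

examples.

## 2. Learning with $r$-CNF Hypotheses

We first compute one atom per attribute, then put a probability distribution on these atoms, and finally draw a hypothesis from that distribution.

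The *minimal dominating atom* $a_i$ of a sample is the most specific atom on attribute $i$ that accepts all its positive examples [10]. If there are none, $a_i$ is *false*. For a set $I$ of attributes, $a_I$ is the conjunction of the $a_i$ with $i\in I$. The first lemma uses the stable compression argument of Bousquet et al. [4].

**Lemma 2.1.** *Let $1/\gamma\ge2$ and $1\le J\le n$ be integers. For a random sample of size $m>2J/\gamma$, with probability at least $1-\delta$, every $I$ with $|I|\le J$ satisfies*

$$\mathrm{err}^+(a_I)\le\frac{J\ln(\mathrm e^3n/(\gamma^2J))+\ln(1/\delta)}{(1-\gamma)(m-2J/\gamma)} .$$

**Proof.** It suffices to consider $|I|=J$. Call the right side $\eta$. Cut the sample into $2J/\gamma$ parts of size $\lfloor\gamma m/(2J)\rfloor$ and a remainder. Each $a_i$ is determined by at most two positive examples, those with the extreme values, where leaves are ordered depth first. Hence some $2J$ parts, together with the remainder, already yield $a_I$.

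Fix $I$ and a choice of $2J$ parts. The conjunction computed from these parts and the remainder is independent of the other parts, which hold at least $m'=(1-\gamma)(m-2J/\gamma)$ examples. So the probability that it has $\mathrm{err}^+>\eta$ and accepts every positive example in the other parts is at most $\mathrm e^{-\eta m'}$. There are at most $(\mathrm en/J)^J(\mathrm e/\gamma)^{2J}$ choices, and a union bound gives the result. □

The next procedure is the promotion step of Winnow [13] with normalized weights. Reweighting of this kind is used for set cover in [5], and the passage to random examples follows [14]. We state it for an arbitrary list of expressions, called *constraints*. For a distribution $p$ on the list, $p(x)$ denotes the probability that a constraint drawn from $p$ rejects $x$.

**Algorithm 2.2** (Weighting, with parameter $0<\gamma\le1/2$).

*Step 1.* Give each constraint weight 1.

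*Step 2.* For $t=1,\dots,m$, let $p_t$ be the current weights, normalized to sum to 1. If the $t$th example $x_t$ is negative and $p_t(x_t)<(1-\gamma)/s$, *update*: multiply by $1+\gamma$ the weight of each constraint that rejects $x_t$.

*Step 3.* Return $p=(p_1+\dots+p_m)/m$.

Call a negative instance $x$ *weak* if $p(x)<(1-\gamma)^2/s$.

**Lemma 2.3.** *Run Algorithm 2.2 on a fixed list of $n'\ge s$ constraints and $m$ random examples. Fix $s$ of the constraints, and let $z$ be the number of negative examples that all of them accept. With probability at least $1-\delta$, the weak instances have total probability at most*

$$4\big(s\ln(n'/s)+z+\ln(1/\delta)\big)/(\gamma^3m).$$

**Proof.** Let $u$ be the number of updates. Each multiplies the total weight by at most $\exp(\gamma(1-\gamma)/s)$. The $s$ fixed weights end with product at least $(1+\gamma)^{u-z}$. By the inequality of arithmetic and geometric means,

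$$s(1+\gamma)^{(u-z)/s}\le n'\exp(u\gamma(1-\gamma)/s).$$

Since $\gamma-\gamma^2/2\le\ln(1+\gamma)\le1$, we get $u\le2(s\ln(n'/s)+z)/\gamma^2$.

Let $\xi_t$ indicate an update at time $t$, and let $\theta_t$ be its expectation given the earlier examples. The conditional expectation of $\mathrm e^{-\xi_t}$ is $1-(1-1/\mathrm e)\theta_t\le\mathrm e^{-\theta_t/2}$. Thus $\exp(\sum_t\theta_t/2-u)$ has expectation at most 1. By Markov's inequality, $\sum_t\theta_t\le2u+2\ln(1/\delta)$ with probability at least $1-\delta$.

A weak $x$ has $p_t(x)<(1-\gamma)/s$ for at least $\gamma m$ values of $t$. So the weak instances have probability at most $\sum_t\theta_t/(\gamma m)$, and the bound follows. □

We turn $p$ into a hypothesis by randomized rounding [18], with alternating connectives as in probabilistic amplification [21]. Put

$$T=\lceil2^r\ln(32/\varepsilon)\rceil,\qquad J=\lceil4sT^{1/r}\rceil .$$

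Since $T\le5\cdot2^r\lambda$, we have $s\le J\le41s\lambda^{1/r}$. A *block* is a conjunction of $4s$ constraints drawn from $p$. A *row* is a disjunction of $r$ blocks. A *candidate* is a conjunction of $T$ rows. All draws are independent.

A candidate contains $4srT$ constraints, but on positive examples it does about as little harm as a conjunction of only $J$. This is the source of the improvement.

**Lemma 2.4.** *Suppose that the negative instances with $p(x)<1/(4s)$ have total probability at most $\varepsilon/32$, and that every conjunction of at most $J$ constraints has $\mathrm{err}^+\le\varepsilon/32$. Then a candidate has expected error at most $\varepsilon/8$.*

**Proof.** If $p(x)\ge1/(4s)$, a block rejects $x$ with probability at least $1-1/\mathrm e>1/2$, and a row does so with probability at least $2^{-r}$. The candidate then accepts $x$ with probability at most $\exp(-2^{-r}T)\le\varepsilon/32$. So negative instances contribute at most $\varepsilon/16$.

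Any instance $x$ is rejected with probability at most

$$\min\{1,T(4sp(x))^r\}\le\min\{1,Jp(x)\}\le2\big(1-(1-p(x))^J\big).$$

The right side is twice the probability that $x$ is rejected by a conjunction of $J$ independent draws from $p$. Integrating over the positive instances shows that they contribute at most $2\cdot\varepsilon/32$. □

**Algorithm 2.5** (Learning $C_s$ from three independent samples $Q_1,Q_2,Q_3$).

*Step 1.* Take as constraints the $n$ minimal dominating atoms of $Q_1$.

*Step 2.* Run Algorithm 2.2 on $Q_2$ with $\gamma=1/2$.

*Step 3.* Draw $\lceil\log(4/\delta)\rceil$ candidates and return one with the fewest mistakes on $Q_3$.

**Theorem 2.6.** *There is an absolute constant $c_1$ such that, for every $r\ge1$ and every instance space on $n$ tree-structured or linear attributes, Algorithm 2.5 learns $C_s$ from at most*

$$c_1\big(d\lambda^{1/r}+\ln(1/\delta)\big)/\varepsilon$$

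*examples, in time polynomial in $n$, $2^r$, $1/\varepsilon$ and $\ln(1/\delta)$. Its hypothesis is equivalent to an $r$-CNF, which for fixed $r$ can be written out in polynomial time.*

**Proof.** We allow failure probability $\delta/4$ four times.

First apply Lemma 2.1 with $\gamma=1/2$ and $\min\{J,n\}$ in place of $J$. With $|Q_1|=O((d\lambda^{1/r}+\ln(1/\delta))/\varepsilon)$, the second condition of Lemma 2.4 holds.

Each atom of the target on attribute $i$ is implied by $a_i$. So some $s$ constraints together reject every negative instance, and Lemma 2.3 applies with $z=0$. With $|Q_2|=O((d+\ln(1/\delta))/\varepsilon)$, the first condition of Lemma 2.4 holds.

By Markov's inequality, each candidate now has error at most $\varepsilon/4$ with probability at least $1/2$. So some candidate does, except with probability $\delta/4$.

Finally, take $|Q_3|=O(\ln(1/\delta)/\varepsilon)$. By Chernoff bounds and a union bound, that candidate errs on less than a fraction $\varepsilon/2$ of $Q_3$, while every candidate with error above $\varepsilon$ errs on more. Hence the returned candidate has error at most $\varepsilon$.

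Steps 1 and 2 take $O(n)$ arithmetic operations per example, and Step 3 evaluates expressions of size $4srT$. Multiplying out each row gives an $r$-CNF with at most $T(4s)^r$ clauses. □

For $r=1$ the hypothesis is a conjunction of $O(s\lambda)$ atoms. For $r=\lceil\log\lambda\rceil$ the algorithm meets (1) in polynomial time, with the hypothesis left in factored form.

With unlimited time, $s$ atoms suffice to meet (1). Apply Lemma 2.1 with $J=s$, and search for an $s$-set $I$ such that $a_I$ rejects all negative examples of $Q_2$. A union bound over the at most $\mathrm e^d$ such sets controls the error on negative instances. This search is feasible if NP = RP, so the assumption in the lower bounds below is necessary.

## 3. Hiding the Relevant Attributes

Our lower bounds use Boolean attributes. They carry over to other attributes by restricting each to two values. Call the functions $s(n)$ and $\varepsilon(n)$ *admissible* if they are computable in time polynomial in $n$ and, for some $\alpha>0$ and all large $n$,

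$$n^\alpha\le s\le n^{1-\alpha},\qquad n^{-1/\alpha}\le\varepsilon\le1/100 .$$

The plan has two parts. The negative examples encode a hard problem, which forces an efficient learner to use many clauses. The positive examples then charge for these clauses, unless the learner can find certain attributes hidden among many near copies.

A *label cover instance* $G$ of size $N$ is a bipartite multigraph with at most $N$ edges, an alphabet $\Sigma$ with $|\Sigma|\le N$, and a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(u,v)$. A labeling $\phi$ of the vertices *satisfies* $f$ if $\pi_f(\phi(u))=\phi(v)$. The largest fraction of edges satisfied by a labeling is $\mathrm{val}(G)$.

**Theorem 3.1** (Dinur and Steurer [6, Corollary 1.4]). *It is NP-hard to distinguish $\mathrm{val}(G)=1$ from $\mathrm{val}(G)\le(\log N)^{-3}$.*

The result in [6] allows any constant exponent, but also edge weights and partial maps. To remove these, round the weights to multiplicities, pad $\Sigma$ to size $N$, and replace each edge by $|\Sigma|$ copies, the $\sigma$th sending undefined arguments to $\sigma$. This preserves value 1 and raises any value by $O(1/N)$.

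We call the two cases *satisfiable* and *bad*. If each vertex $w$ has a list $\Lambda(w)$ of at most $\ell$ labels, then choosing labels at random from the lists shows that, for a uniform edge $f=(u,v)$,

$$\Pr\big[\pi_f(\Lambda(u))\cap\Lambda(v)\ne\emptyset\big]\le\ell^2\,\mathrm{val}(G). \tag{2}$$

Fix a number $D\ge2$ of *players* and a constant $0<\gamma\le1/2$. Put $n=N^\kappa$ for a constant integer $\kappa>2D/(\alpha\gamma)$. Asymptotic notation refers to $N\to\infty$. Since $\lambda=O(\log N)$, the right side of (2) is $o(1)$ whenever $G$ is bad and $\ell=O(\lambda)$.

A *question* consists of a player, a tuple of edges of a fixed length less than $D$, and a serial number. The range of serial numbers is the largest for which the number $s'$ of questions is at most $s$. Each question owns the same number $b\le N^D$ of *cells*. The cells are disjoint sets of $R=\lfloor n/(sb)\rfloor$ attributes. By the choice of $\kappa$, for large $N$,

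$$s'\ge(1-\gamma)s,\qquad s\ln R\ge(1-\gamma)d,\qquad R\ge n^{\alpha/2}. \tag{3}$$

In each cell one attribute, the *key*, is chosen uniformly and independently. The learner is not told the keys.

A *round* is a random experiment, independent of the keys, that gives each player $i$ a question $q_i$. Each $q_i$ is uniform among the questions of that player, and serial numbers are always drawn uniformly and independently. The rounds are specified in Sections 4 and 5.

We say that an instance *marks* the attributes to which it gives the value *false*. Examples are generated as follows, with parameters $\beta$ and $\rho$.

- With probability $\beta$ the example is positive. Draw a round, and mark each non-key attribute of its $D$ questions independently with probability $\rho$.
- Otherwise the example is negative. Draw a round, and mark all attributes in certain cells of its questions, chosen without reference to the keys.

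No other attribute is marked.

**Lemma 3.2.** *Suppose that $\rho\le\gamma$ and*

$$m\beta D\rho\le(1-\gamma)^4d. \tag{4}$$

*Let $h$ be computed from $m$ examples and independent coin tosses. For each round, name at most $(\ln n)^2$ attributes of its questions, by a rule depending only on $h$ and the round. Call the round spoiled if a named attribute is a key. Then, with probability $1-o(1)$, the spoiled rounds have total probability $o(1)$.*

**Proof.** Call an attribute *clean* if no positive example in the sample marks it. Call a question *safe* if each of its cells has at least $R^{\gamma/2}/4$ clean attributes.

Fix a question and put $\tau=(1-\gamma/2)(1-\rho)(\ln R)/\rho$, so that $\tau\to\infty$. The number of positive examples whose round contains the question is binomial with mean $m\beta D/s'$. By (3) and (4), this mean is at most

$$(1-\gamma)^2(\ln R)/\rho\le(1-\gamma/2)\tau .$$

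By Chebyshev's inequality, the number exceeds $\tau$ with probability $o(1)$. Given any value at most $\tau$, the non-key attributes of the question are clean independently, each with probability at least

$$(1-\rho)^\tau\ge\exp(-\tau\rho/(1-\rho))=R^{\gamma/2-1}.$$

A Chernoff bound and a union bound over at most $n$ cells show that the question is safe with probability $1-o(1)$.

Now condition on the examples, their rounds, the coin tosses and one fresh round. Within a cell, the likelihood of the sample is the same for every clean choice of key and is zero for the other choices. So each key is uniform among the clean attributes of its cell. If the $D$ fresh questions are safe, the fresh round is therefore spoiled with probability at most $4(\ln n)^2R^{-\gamma/2}=o(1)$.

Thus the expected total probability of spoiled rounds is $o(1)$. Markov's inequality completes the proof. □

**Lemma 3.3.** *Suppose that the examples can be generated in polynomial time and that the following hold.*

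(a) *If $G$ is satisfiable, then for every choice of keys some concept in $C_s$ labels all examples correctly.*

(b) *If $G$ is bad, then any $r$-CNF computed from $m$ examples has error at least $(1+\gamma)\varepsilon$ with probability $1-o(1)$.*

*If a polynomial-time algorithm with $r$-CNF hypotheses learns $C_s$ with $\delta=1/100$ from at most $m$ examples for all large $n$, then NP = RP.*

**Proof.** Given $G$, choose keys, generate a sample and run the algorithm. Answer "bad" if it exceeds its time bound or does not return an $r$-CNF. Otherwise estimate its error to within $\gamma\varepsilon/3$ from polynomially many fresh examples. Answer "satisfiable" exactly when the estimate is below $(1+\gamma/2)\varepsilon$.

The answer is correct with probability at least $0.99-o(1)$. Rounding the sampling probabilities to polynomially many bits changes this by $o(1)$. So NP ⊆ BPP by Theorem 3.1, and this implies NP = RP. □

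## 4. The Lower Bound for $r$-CNF Hypotheses

The usual reductions to set cover [8, 15] do not suffice for $r\ge2$. A clause on two questions can recognize the edge being tested and use labels chosen for that edge alone. We therefore take $2r$ players and let every pair play a match on an edge of its own. A clause sees at most $r$ players, so each player it sees has at least $r$ opponents that it does not see. For $r=1$ the negative examples below are a random version of the construction of Lund and Yannakakis [15].

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Assume NP ≠ RP, fix $r\ge1$, and let $s,\varepsilon$ be admissible. Every polynomial-time algorithm with $r$-CNF hypotheses that learns $C_s$ with $\delta=1/100$ uses more than*

$$\frac{c_0}{r}\cdot\frac{d\lambda^{1/r}}{\varepsilon}$$

*examples for infinitely many $n$.*

**Proof.** Let $c_0=\min\{c_*/32,\,1/51200\}$, and suppose that the sample size $m$ is at most the stated amount for all large $n$. By (1), $\lambda^{1/r}\ge32r$. Put

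$$K=\lfloor\lambda^{1/r}/16\rfloor,\qquad M=K^r,\qquad \ell=4^rrM,$$

$$D=2r,\qquad\gamma=1/2,\qquad\rho=1/K,\qquad\beta=50\varepsilon .$$

Then $K\ge2r$ and $K\ge\lambda^{1/r}/32$, so $\rho\le\gamma$ and (4) holds. Also

$$2r\ell\le2r^24^{-r}\lambda\le\lambda/2. \tag{5}$$

We specify the rounds and negative examples, and then verify the conditions of Lemma 3.3.

*Rounds.* For each pair of players $i<j$, draw an independent uniform edge $f_{ij}=(u_{ij},v_{ij})$. For this match, put into $q_i$ a fresh uniform edge at $u_{ij}$, and put into $q_j$ a fresh uniform edge at $v_{ij}$. Each question then holds $2r-1$ independent uniform edges, and it determines its player's vertex in every match.

The cells of $q_i$ are indexed by the vectors $y=(y_j)_{j\ne i}\in\Sigma^{2r-1}$. In the match against $j$, the cell $(q_i,y)$ *shows* the symbol $\pi_{f_{ij}}(y_j)$ if $i<j$, and the symbol $y_j$ if $i>j$.

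*Negative examples.* For each match and each $\sigma\in\Sigma$, an independent fair coin awards $\sigma$ to one of the two players. A cell *wins* a match if the symbol it shows is awarded to its own player. Mark exactly those cells of $q_1,\dots,q_{2r}$ that win fewer than $r$ matches.

*Condition* (a). Let $\phi$ satisfy every edge. For each question, select the cell that gives its vertices their labels under $\phi$. Let the target be the conjunction of the atoms $A=\mathit{true}$ over the keys $A$ of these $s'$ cells. It accepts every positive example.

In any match the two selected cells show the same symbol, so exactly one of them wins. The $2r$ selected cells of a round thus win $r-1/2$ matches on average. One of them wins fewer than $r$ and is marked. Hence the target rejects every negative example.

*Condition* (b). Let $G$ be bad and let $h$ be an $r$-CNF computed from the sample. The *base* of a clause is the set of attributes $A$ for which it contains $A=\mathit{true}$. Discard the clauses that are tautologies or whose base has an attribute outside all cells, since they reject no example. Each remaining clause rejects an instance exactly when its whole base is marked and its other attributes are unmarked.

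A clause with empty base rejects a positive example with probability at least $(1-\rho)^r\ge1/2$, giving error at least $25\varepsilon$. So assume that all bases are nonempty.

The *support* of a clause is the set of questions that own attributes of its base. It has at most $r$ members. Call a set $W$ of questions *heavy* if there are $M$ clauses with support exactly $W$ and pairwise disjoint bases.

If $W$ is not heavy, fix a maximal family of such clauses, and let $H(W)$ be the set of cells meeting their bases. Then $|H(W)|\le rM$, and every clause with support $W$ has a base that meets a cell of $H(W)$. If $W$ is heavy, put $H(W)=\emptyset$. Call a round heavy if some subset of its questions is heavy.

*Case 1: the heavy rounds have probability less than $1/2$.* In a given round, let $W$ range over the subsets of $\{q_1,\dots,q_{2r}\}$. The sets $H(W)$ contain at most $\ell$ cells in all. For $i\ne j$, define

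$$\Lambda_{ij}=\{y_j:(q_i,y)\in H(W)\text{ for some such }W\text{ with }q_j\notin W\}.$$

Say that the players $i<j$ *clash* if $\pi_{f_{ij}}(\Lambda_{ij})$ meets $\Lambda_{ji}$.

To bound the probability of a clash, fix the serial numbers and all choices in the other matches. Also fix in advance, for each vertex, the edge that will be put into the question if that vertex is an endpoint of $f_{ij}$. Now $q_i$ is a function of $u_{ij}$, $q_j$ is a function of $v_{ij}$, and the other questions are fixed. The definition of $\Lambda_{ij}$ does not involve $q_j$, so this list depends only on $u_{ij}$. Likewise $\Lambda_{ji}$ depends only on $v_{ij}$. By (2) and (5), a clash has probability $o(1)$. There are only constantly many pairs.

Consider a round that is not heavy and has no clash. Require, in each match $i<j$, that the symbols of $\pi_{f_{ij}}(\Lambda_{ij})$ be awarded to $i$ and those of $\Lambda_{ji}$ to $j$. These requirements are compatible and concern at most $2r\ell$ coins. By (5), they hold with probability at least $2^{-\lambda/2}\ge\sqrt\varepsilon$.

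When they hold, each cell of $H(W)$ wins against every player whose question is outside $W$. There are at least $r$ such players, so the cell is unmarked. Hence every clause supported within the round has an unmarked attribute in its base. So does every other clause, since only the round's questions have marked attributes. Thus $h$ accepts the negative example. As $\varepsilon\le1/100$, its error is at least

$$(1-\beta)(1/2-o(1))\sqrt\varepsilon\ge2\varepsilon .$$

*Case 2: the heavy rounds have probability at least $1/2$.* For each heavy round, choose $M$ clauses that witness this, and name the attributes of their bases. There are at most $rM\le\lambda\le(\ln n)^2$ of these. By Lemma 3.2, outside an event of probability $o(1)$, the unspoiled heavy rounds have probability at least $1/2-o(1)$.

Fix such a round, and let $Z$ count the chosen clauses that reject a positive example drawn in it. Let the bases have sizes $b_1,\dots,b_M$, and put $\mu=\sum_t\rho^{b_t}\ge M\rho^r=1$. The bases contain no keys, so clause $t$ rejects with probability between $\rho^{b_t}/2$ and $\rho^{b_t}$. The bases are disjoint, so distinct clauses $t,t'$ both reject with probability at most $\rho^{b_t+b_{t'}}$. By the Cauchy–Schwarz inequality,

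$$\Pr[Z>0]\ge\frac{(\mathbf EZ)^2}{\mathbf E(Z^2)}\ge\frac{\mu^2/4}{\mu+\mu^2}\ge\frac18 .$$

The error of $h$ is therefore at least $\beta(1/2-o(1))/8\ge2\varepsilon$.

This proves (b), and Lemma 3.3 gives NP = RP, a contradiction. □

**Corollary 4.2.** *Assume NP ≠ RP. Fix $r$, let $s,\varepsilon$ be admissible, and let $\delta(n)\le1/100$ be a rational computable in time polynomial in $n$. The best sample complexity for learning $C_s$ in polynomial time with $r$-CNF hypotheses is*

$$\Theta\left(\frac{s\ln(n/s)\,(\ln(1/\varepsilon))^{1/r}+\ln(1/\delta)}{\varepsilon}\right),$$

*where the lower bound holds for each algorithm at infinitely many $n$.*

**Proof.** Combine Theorems 2.6 and 4.1 with (1). □

A majority vote of $2r-1$ conjunctions can be rewritten as an $r$-CNF in polynomial time for fixed $r$. So under the same assumptions, with $\delta=1/100$ and $\varepsilon\to0$, no efficient algorithm meets (1) with a majority of a bounded number of conjunctions. Without the time bound, any three consistent $s$-atom conjunctions from independent samples suffice [19].

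## 5. The Leading Constant for Conjunctive Hypotheses

For $r=1$ both arguments can be made asymptotically exact. The negative examples now come from Feige's partition systems [8], applied to label cover as in [16].

**Theorem 5.1.** *Let $s,\varepsilon$ be admissible with $\varepsilon\to0$, let $\delta=1/100$, and fix $\zeta>0$.*

(i) *On tree-structured and linear attributes, some polynomial-time algorithm with conjunctive hypotheses learns $C_s$ from at most $(1+\zeta)d\lambda/\varepsilon$ examples for all large $n$.*

(ii) *Unless NP = RP, no such algorithm does so from at most $(1-\zeta)d\lambda/\varepsilon$ examples for all large $n$.*

**Proof.** Let $D\ge4$ be an integer, large in terms of $\zeta$, and put $\gamma=1/D$.

(i) Put $J=\lceil s\lambda/(1-\gamma)^3\rceil$, which is at most $n$ for large $n$. Compute the minimal dominating atoms from $m_1=\lceil d\lambda/((1-\gamma)^6\varepsilon)\rceil$ examples. Run Algorithm 2.2 on $\lceil\gamma m_1\rceil$ further examples, and return the conjunction of $J$ independent draws from $p$.

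Apply Lemmas 2.1 and 2.3 with failure probability $1/400$ each. The first gives

$$\mathrm{err}^+\le(1+o(1))(1-\gamma)^2\varepsilon\le(1-\gamma)\varepsilon .$$

By the second, the weak instances have probability $O(\varepsilon/\lambda)=o(\varepsilon)$. Any other negative instance is accepted with probability at most

$$\exp(-J(1-\gamma)^2/s)\le\varepsilon^{1/(1-\gamma)}=o(\varepsilon).$$

By Markov's inequality, the error on negative instances exceeds $\gamma\varepsilon$ with probability $o(1)$. The total sample size is $(1+\gamma+o(1))(1-\gamma)^{-6}d\lambda/\varepsilon$, as required.

(ii) It suffices to rule out $m\le(1-\gamma)^9d\lambda/\varepsilon$. Use the scheme of Section 3 with

$$\ell=\lceil D\lambda\rceil,\qquad\rho=\gamma/\ell,\qquad\beta=\frac{\varepsilon}{(1-\gamma)^5D\lambda\rho}.$$

Then (4) holds, $\beta\ge D\varepsilon$, and $\beta=o(1)$.

In a round, let $v$ be the right endpoint of a uniform edge. Draw independent uniform edges $f_i=(u_i,v)$ at $v$, for $i=1,\dots,D$. The question $q_i$ holds a fresh uniform edge at $u_i$. Its cells are indexed by $y\in\Sigma$, and $(q_i,y)$ shows $\pi_{f_i}(y)$. For a negative example, award each symbol independently to a uniform player. Mark each cell whose shown symbol is awarded to its own player.

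If $\phi$ satisfies every edge, the cells $(q_i,\phi(u_i))$ all show $\phi(v)$, so one of them is marked. Condition (a) of Lemma 3.3 follows as before.

For (b), let $G$ be bad and let $h$ be a conjunction computed from the sample. If $h$ is *false* or contains an atom $A=\mathit{false}$, its error is at least $\beta/2\ge2\varepsilon$. Otherwise, for each round, count the attributes of $h$ owned by its questions, and let $t$ be the smaller of this count and $\ell$. Name $t$ of these attributes. Expectations below are over the round.

Suppose first that $\mathbf Et\ge(1-\gamma)^3D\lambda$. In an unspoiled round, $h$ rejects a positive example with probability at least $1-(1-\rho)^t\ge(1-\gamma/2)\rho t$. By Lemma 3.2, outside an event of probability $o(1)$, its error is at least

$$\beta\rho(1-\gamma/2)(\mathbf Et-o(\ell))\ge\frac{1-\gamma/2-o(1)}{(1-\gamma)^2}\,\varepsilon\ge(1+\gamma)\varepsilon .$$

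Suppose instead that $\mathbf Et<(1-\gamma)^3D\lambda$. By Markov's inequality, a round has $t<(1-\gamma)^2D\lambda$ with probability at least $\gamma$. In such a round $t$ is the full count.

Let $\Lambda(q)$ be the set of cells of $q$ that contain an attribute of $h$, or the empty set if there are more than $\ell$ of them. Say that players $i\ne j$ clash if a cell of $\Lambda(q_i)$ and a cell of $\Lambda(q_j)$ show the same symbol. Fix in advance the choice of $(f_j,q_j)$ for each $v$ and the choice of $q_i$ for each $u_i$. The edge $f_i$ is uniform, and (2) shows that a clash has probability $o(1)$.

Take a round with $t<(1-\gamma)^2D\lambda$ and no clash. The cells of the round that meet $h$ show at most $t$ symbols, each shown by only one player. These cells are all unmarked with probability at least

$$(1-\gamma)^t\ge\exp(-\gamma t/(1-\gamma))\ge\varepsilon^{1-\gamma},$$

and then $h$ accepts the negative example. Since $\varepsilon\to0$, its error is at least $(1-\beta)(\gamma-o(1))\varepsilon^{1-\gamma}\ge2\varepsilon$. This proves (b), and Lemma 3.3 applies with $r=1$. □

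## 6. $k$-CNF, $k$-DNF and Internal Disjunctive Concepts

Only Step 1 of Algorithm 2.5 used the form of the target. Changing that step handles the other classes of [10]. A *compound atom* is a disjunction of atoms on one attribute. An *internal disjunctive* concept is a conjunction of compound atoms, and its size is the total number of atoms in it.

**Corollary 6.1.** *Fix $k$ and $r$. Each of the following classes can be learned in polynomial time from*

$$O\big((ks\ln(ksn/\varepsilon)\,\lambda^{1/r}+\ln(1/\delta))/\varepsilon\big)$$

*examples:*

(a) *$k$-CNF concepts with at most $s$ clauses, by $kr$-CNF hypotheses;*

(b) *$k$-DNF concepts with at most $s$ terms, by $kr$-DNF hypotheses;*

(c) *with $k=1$, internal disjunctive concepts of size at most $s$, by $r$-CNF expressions over compound atoms.*

*In* (c) *the time may also depend polynomially on the sizes of the attribute trees.*

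**Proof.** We write the target as a conjunction of $s$ members of a family $B$ that includes the constants. In (a), $B$ consists of the clauses with at most $k$ atoms. In (b) we exchange the labels, let $B$ consist of the negated terms with at most $k$ atoms, and negate the final hypothesis. In (c), a member of $B$ excludes one interval of values of one attribute, with leaves ordered depth first. This is a compound atom. A compound atom of size $b$ is a conjunction of at most $b+1$ such members, so here we first replace $s$ by $2s$.

Intervals on one attribute classify $m\ge2$ instances in at most $m^2$ ways. So $B$ classifies them in at most $(nm)^{3k}$ ways. A representative of each way can be listed in polynomial time, using the constants and the atoms or intervals determined by pairs of sample values.

Let $|Q_1|=|Q_2|=m$. In Step 1, take as constraints the representatives on $Q_1$ that accept all its positive examples. Add copies of *true* if fewer than $s$ remain.

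We use the following result [3; 10, Theorem 3.3]. If a hypothesis space classifies any $2m$ instances in at most $\Pi$ ways, the probability that some member has error above $\eta$ and is consistent with $m$ random examples is at most $2\Pi\,2^{-\eta m/2}$.

Take $\eta=\varepsilon/4096$ and $J$ as in Lemma 2.4. Apply this result to the conjunctions $g$ of at most $J$ members of $B$, and also to their intersections with the target. In both cases $\Pi\le(2nm)^{3kJ}$. Suppose that

$$m\ge c\,(kJ\ln(2nm)+\ln(1/\delta))/\varepsilon \tag{6}$$

for a large absolute constant $c$. Then, except with probability $\delta/8$, both of the following hold.

- Every conjunction $g$ of at most $J$ listed constraints has $\mathrm{err}^+(g)\le\eta$. Indeed, its intersection with the target is consistent with $Q_1$ and has error $\mathrm{err}^+(g)$.
- The conjunction of the representatives of the target's members has error at most $\eta$.

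By the second fact and a Chernoff bound, Lemma 2.3 applies with $z\le2\eta m$, except with probability $\delta/8$. By that lemma and (6), the weak instances have probability at most $\varepsilon/32$, except with probability $\delta/4$. Both conditions of Lemma 2.4 now hold, and the proof finishes as for Theorem 2.6.

Finally, (6) has a solution $m=O((kJ\ln(kJn/\varepsilon)+\ln(1/\delta))/\varepsilon)$. Since $J\le41s\lambda^{1/r}\le41s/\varepsilon$, this is the stated bound. □

This replaces one of the two factors $\ln(ksn/\varepsilon)$ in [10, Corollaries 6.1 and 7.2] by $\lambda^{1/r}$. For admissible parameters, $\ln(sn/\varepsilon)=O(\ln(n/s))$. On Boolean attributes every compound atom is an atom or a constant. So Theorem 4.1 shows that the bound is tight in this range for internal disjunctive concepts and, by duality, for pure disjunctions, unless NP = RP.

## 7. Conclusion

With unlimited time, simple conjunctive concepts can be learned optimally in their own language. In polynomial time, that language costs a factor $\ln(1/\varepsilon)$ in sample size, and $r$-CNF costs a factor of order $(\ln(1/\varepsilon))^{1/r}$. For an efficient learner, weakening the language bias in this way therefore reduces the number of examples needed.

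Several questions remain. First, our lower bounds cover only admissible parameters, and say nothing about very small $s$ or exponentially small $\varepsilon$. Second, the constants in Theorems 2.6 and 4.1 differ by a factor of order $r$, and we know the leading constant only for $r=1$. Third, we have no matching lower bound for $k$-CNF and $k$-DNF targets with $k\ge2$. Finally, as in [10], we have assumed that no training example is misclassified.
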